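\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\Am}{\M{A}}
\newcommand{\Bm}{\M{B}}
\newcommand{\Em}{\M{E}}
\newcommand{\Qm}{\M{Q}}
\newcommand{\Um}{\M{U}}
\newcommand{\Wm}{\M{W}}
\newcommand{\Lm}{\M{\Lambda}}
\newcommand{\av}{\bm{a}}
\newcommand{\cv}{\bm{c}}
\newcommand{\ev}{\bm{e}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\wv}{\bm{w}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\zv}{\bm{z}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\augv}{\bm{\vartheta}}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\cO}{\mathcal{O}}
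\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Comparison Proof for the Noisy Accelerated Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Mai and Johansson on the noisy accelerated power method for generalized eigenproblems. The proof shows that errors of relative size $\eta$ do no more harm than moving each edge of the spectral gap inward by $\eta$. This follows from one factorization of the momentum recursion and two scalar inductions. We recover the stated convergence factor, iteration complexity and total running time, for indefinite matrices and the whole stated range of the momentum parameter. The original convergence inequality is false as printed: it needs an absolute constant, and its error condition must be tightened. Two $2\times2$ examples show that neither correction can be avoided, and neither affects the complexity bounds. The same argument handles the top-$k$ problem.
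\end{abstract}

\section{Introduction}
Many tasks in data analysis, canonical correlation analysis among them, call for the dominant solutions of
\begin{align}\label{eq:EP}
\Am\wv=\lambda\Bm\wv,
\end{align}
with $\Am,\Bm\in\R^{d\times d}$ symmetric and $\Bm$ positive definite. In high dimensions one can only afford to apply $\Bm^{-1}$ approximately. The method \texttt{NAPI} of Mai and Johansson~\cite{MJ19} does so with a warm-started least squares solver, inside a power iteration with momentum. Their main theorem \cite[Theorem~1]{MJ19} asserts that $\cO(\Delta^{-1/2}\log\frac1\epsilon)$ iterations suffice, where $\Delta$ is the relative eigenvalue gap, and that the cost of an iteration does not depend on the target accuracy $\epsilon$.

The difficulty is that, with momentum, the unwanted components of the iterate oscillate. Their norm may be tiny at one step and large at the next, so the one-step argument for the ordinary power method does not apply. In this paper we track one additional norm. The two norms satisfy linear inequalities with nonnegative coefficients, and the corresponding equalities are the Chebyshev recursion itself.

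\subsection{Related Work}
We review the earlier analyses and indicate what is borrowed from them.

\subsubsection{The noisy power method}
Hardt and Price~\cite{HP14} analyzed the method without momentum by estimating the leading and trailing parts of the iterate separately. Ge et al.~\cite{GJK16} applied it to~\eqref{eq:EP}, with a warm start and a two-phase choice of solver tolerances. We use all three devices.

\subsubsection{Momentum and noise}
The noiseless momentum method was analyzed through Chebyshev polynomials by De Sa et al.~\cite{SHM18}, and inexact Chebyshev iteration for linear systems goes back to Golub and Overton~\cite{GO88}. The proof in~\cite{MJ19} applies the argument of~\cite{HP14} to a $2d\times2d$ companion matrix as though its eigenvectors were orthogonal. In general they are not, and for the optimal momentum the matrix is not even diagonalizable (see, e.g.,~\cite{BMP25}). New analyses were given by Xu and Li~\cite{XL22} and by Xu~\cite{Xu23}, who already describes the preceding results as wrong or suboptimal.

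The closest work is that of Agui\'e, Even and Massouli\'e~\cite{AEM26}. For positive semidefinite matrices, and with a halved first step, they obtain the accelerated rate under the noise conditions of~\cite{HP14}, which are much milder than those of~\cite{Xu23}. They also show that these conditions are tight. Their proof couples the tangent matrix to an auxiliary noise-dependent matrix sequence, solves the resulting recursion in terms of Chebyshev polynomials, and bounds the matrix factors in the solution. Their theorem asks for trailing errors proportional to $\epsilon$ from the first step on, so it does not by itself give the running time claimed in~\cite{MJ19}.

\subsubsection{Three-term recursions}
Our remaining ingredients are classical. A symmetric contraction is the real part of a unitary matrix. The Chebyshev recursion can be written for values and differences, as in Reinsch's modification of it. Positive solutions of three-term recursions can be compared through their ratio, as in Sturm's theory. We have not found their combination, Lemma~\ref{lem:comp}, in the literature.

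\subsection{Contributions}
\begin{itemize}
\item We bound the angle of the noisy method by the Chebyshev ratio of a noiseless method with a smaller gap (Lemma~\ref{lem:comp}). The perturbed recursion is never solved, so the proof contains no sums over past errors and no products of noise-dependent matrices.
\item We deduce all three assertions of \cite[Theorem~1]{MJ19} (Theorem~\ref{thm:1}), subject only to the two corrections that Section~\ref{sec:ex} shows to be necessary. The proof uses nothing beyond elementary linear algebra.
\item We extend the result to $k$ eigenvectors by applying the same scalar inequalities to each vector of the iterated subspace (Theorem~\ref{thm:2}). The extension also allows a noise floor of the kind studied in~\cite{HP14,AEM26}.
\end{itemize}

\subsection{Notation}
We write $\nrm{\cdot}$ for the Euclidean norm of a real or complex vector and for the spectral norm of a matrix, and $\nrm{\M X}_\Bm=\nrm{\Bm^{1/2}\M X}$. The symbol $\nnz$ counts nonzero entries. As usual, a logarithm inside $\cO(\cdot)$ stands for $\max\{1,\log(\cdot)\}$. The momentum parameter is $\beta\ge0$, and $b=\sqrt\beta$ throughout.

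\subsection{Preliminaries}
The matrix $\Bm^{-1}\Am$ is self-adjoint for the inner product $\xv^\top\Bm\yv$. It therefore has a $\Bm$-orthonormal eigenbasis $\uv_1,\dots,\uv_d$, with real eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_d|$. All proofs use coordinates in this basis. In these coordinates the $\Bm$-norm is Euclidean and $\Bm^{-1}\Am$ is $\Lm=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$.

\begin{definition}[Largest Principal Angle]
For subspaces $\mathcal X,\mathcal Y$ of equal dimension, $\theta(\mathcal X,\mathcal Y)\in[0,\pi/2]$ is the angle whose sine is the largest distance from a unit vector of $\mathcal X$ to $\mathcal Y$. Vectors and matrices stand for their spans. Distances are measured with respect to $\Bm$ in $\R^d$ and $\mathrm{diag}(\Bm,\Bm)$ in $\R^{2d}$.
\end{definition}

\section{Chebyshev Polynomials and Least Squares Solvers}

\subsection{What does a smaller gap cost?}
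In the absence of errors, the momentum method applies to its initial vector the scaled Chebyshev polynomials of the second kind,
\begin{align}\label{eq:p}
p_{-1}=0,\qquad p_0=1,\qquad p_{t+1}(x)=x\,p_t(x)-\beta\,p_{t-1}(x).
\end{align}
In terms of the differences $D_t=p_t-b\,p_{t-1}$, this recursion reads
\begin{align}\label{eq:pD}
D_{t+1}=b\,D_t+(x-2b)\,p_t,\qquad p_{t+1}=b\,p_t+D_{t+1},\qquad D_0=p_0=1.
\end{align}
For $x>2b$ all coefficients are nonnegative. By induction, $0<D_t(x)\le p_t(x)$ on this range, and both are nondecreasing in $x$. Our first lemma says that we can give up an eighth of the gap at each end and keep an accelerated rate.

\begin{lemma}[Narrowed Gap]\label{lem:ratio}
Let $\lambda>2b$, and put
\begin{align}\label{eq:etaq}
\eta=\frac{\lambda-2\sqrt\beta}{8},\qquad
q=\frac12+\frac{\sqrt\beta}{\lambda+\sqrt{\lambda^2-4\beta}}.
\end{align}
Then $q\le1-\frac12\sqrt{1-2b/\lambda}$, and for all $t\ge0$,
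\begin{align*}
\frac{p_t(2b+\eta)}{p_t(\lambda-\eta)}\le\min\Big\{1,\ \frac73\,q^t\Big\}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ratio}.
\end{proof}

\subsection{The least squares solver}
The vector $\Bm^{-1}\bm g$ minimizes $\frac12\wv^\top\Bm\wv-\wv^\top\bm g$. As in~\cite{GJK16,MJ19}, $\cT(\tau)$ denotes the time a solver needs to multiply the residual error $\nrm{\wv-\Bm^{-1}\bm g}_\Bm^2$ of a given starting point by at most $\tau$. Two consecutive calls thus multiply the \emph{unsquared} error by at most $\tau$, in time $2\cT(\tau)$.

\section{Computing the Leading Generalized Eigenvector}
This section recalls the method and states the comparison lemma and the main theorem.

\subsection{Description of the algorithm}
Algorithm~\ref{alg:1} is the method of~\cite{MJ19}. We call the rescaled previous iterate $\hat\wv_t$ and the error of the solver $\ev_t$.

\begin{algorithm}[ht]
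\caption{\texttt{NAPI}~\cite{MJ19}}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $\wv_0$ with $\nrm{\wv_0}_\Bm=1$, $\hat\wv_0=\bm0$, and $\beta$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Run the solver from $\alpha_t\wv_t$, where $\alpha_t=\wv_t^\top\Am\wv_t$, to obtain $\Bm^{-1}\Am\wv_t+\ev_t$
\STATE $\tilde\wv_{t+1}\gets(\Bm^{-1}\Am\wv_t+\ev_t)-\beta\hat\wv_t$ and $\nu_{t+1}\gets\nrm{\tilde\wv_{t+1}}_\Bm$
\STATE $\wv_{t+1}\gets\tilde\wv_{t+1}/\nu_{t+1}$ and $\hat\wv_{t+1}\gets\wv_t/\nu_{t+1}$
\ENDFOR
\ENSURE $\wv_T$
\end{algorithmic}
\end{algorithm}

Whenever $|\lambda_i|>2b$, let $\mu_i$ be the root of $\mu^2-\lambda_i\mu+\beta=0$ of larger modulus. It is real, and $b<|\mu_i|\le|\lambda_i|$. The theorem of~\cite{MJ19} is phrased in terms of the extended vectors $\augv_t=(\wv_t,\hat\wv_t)$ and $\vv_i=(\mu_i\uv_i,\uv_i)$, so we follow two angles:
\begin{align*}
\phi_t=\theta(\wv_t,\uv_1),\qquad\theta_t=\theta(\augv_t,\vv_1).
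\end{align*}
The output is $\epsilon$-optimal if $\sin\phi_T\le\epsilon$. We assume $\phi_0<\pi/2$. Since $\hat\wv_0=\bm0$,
\begin{align}\label{eq:init}
\cos\theta_0=\frac{|\mu_1|}{\sqrt{1+\mu_1^2}}\cos\phi_0\le\min\{1,|\lambda_1|\}\cos\phi_0,
\end{align}
and in particular $\phi_0\le\theta_0<\pi/2$.

\subsection{Warm-start}
The starting point $\alpha_t\wv_t$ is the $\Bm$-orthogonal projection of $\Bm^{-1}\Am\wv_t$ onto the line through $\wv_t$. It is therefore at least as accurate as $\lambda_1\wv_t$:
\begin{align}\label{eq:warm}
\nrm{\Bm^{-1}\Am\wv_t-\alpha_t\wv_t}_\Bm\le\nrm{(\Bm^{-1}\Am-\lambda_1\M I)\wv_t}_\Bm\le2|\lambda_1|\sin\phi_t.
\end{align}

\subsection{Convergence argument}
The next lemma is the core of the proof. For $\beta=0$ it reduces to the familiar bound for the noisy power method, a ratio of powers of shifted spectral edges.

\begin{lemma}[Comparison]\label{lem:comp}
Let $|\lambda_2|\le2b$ and $0<\eta<|\lambda_1|-2b$. Suppose that
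\begin{align}\label{eq:noise}
\nrm{\ev_t}_\Bm\le\eta\min\{\sin\phi_t,\cos\phi_t\}
\end{align}
for all $t<T$. Then $\nu_1,\dots,\nu_T$ are nonzero, and
\begin{align*}
\tan\phi_T\le\frac{p_T(2b+\eta)}{p_T(|\lambda_1|-\eta)}\,\tan\phi_0.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

The two lemmas and the warm-start bound lead to the main theorem.

\begin{theorem}\label{thm:1}
Let $|\lambda_2|\le2\sqrt\beta<|\lambda_1|$, $\Delta=1-|\lambda_2|/|\lambda_1|$, and $K=5\min\{1,|\lambda_1|\}$.
\begin{enumerate}
\item[(i)] If \eqref{eq:noise} holds for all $t<T$ with $\eta=(|\lambda_1|-2\sqrt\beta)/8$, then
\begin{align}\label{eq:main}
\sin^2\theta(\augv_T,\vv_1)\le K^2\left(\frac12+\frac{\sqrt\beta}{|\lambda_1|+\sqrt{\lambda_1^2-4\beta}}\right)^{2T}\tan^2\theta_0.
\end{align}
\item[(ii)] If in addition $\beta=\lambda_2^2/4$, then both $\sin\theta_T$ and $\sin\phi_T$ are at most $\epsilon$ as soon as
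\begin{align*}
T\ge\frac{2}{\sqrt\Delta}\log\frac{5\tan\theta_0}{\epsilon}.
\end{align*}
\item[(iii)] For this $\beta$, condition~\eqref{eq:noise} can be enforced, and accuracy $\epsilon$ reached, in total time
\begin{align*}
\cO\bigg(\frac1{\sqrt\Delta}\Big(\cT\Big(\frac{\Delta\cos^2\theta_0}{32}\Big)\log(\tan\theta_0)+\cT\Big(\frac{\Delta}{32}\Big)\log\frac1\epsilon\Big)
+\frac{\nnz(\Am)+\nnz(\Bm)}{\sqrt\Delta}\log\frac{\tan\theta_0}{\epsilon}\bigg).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm1}.
\end{proof}

\begin{remark}\label{rmk:K}
The geometric factor, the order of $T$ and the running time are exactly those of \cite[Theorem~1]{MJ19}. Inequality~\eqref{eq:main} is printed there without $K$. That version follows from ours when $|\lambda_1|\le1/5$. This normalization can always be arranged, because replacing $(\Am,\beta,\ev_t)$ by $(s\Am,s^2\beta,s\ev_t)$ with $s>0$ leaves every $\wv_t$ unchanged. The extended angles do depend on $s$, however, and for general scaling the printed version is false (Example~\ref{ex:1}).
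\end{remark}

\begin{remark}\label{rmk:noise}
The statement in~\cite{MJ19} leaves the error condition implicit. Its proof uses
\begin{align}\label{eq:old}
\nrm{\ev_t}_\Bm\le\frac{|\mu_1|-\sqrt\beta}{4}\min\{\sin\theta_t,\cos\theta_t\},
\end{align}
which does not imply convergence (Example~\ref{ex:2}). To meet~\eqref{eq:noise} instead, we keep the tolerances of~\cite{MJ19} and call the solver twice per iteration.
\end{remark}

\subsection{Extension to the Top-$k$ Generalized Eigenvectors}
The block method \cite[Algorithm~2]{MJ19} starts from a $\Bm$-orthonormal $\Wm_0\in\R^{d\times k}$ and $\hat\Wm_0=\M0$, and iterates
\begin{align*}
\Wm_{t+1}\M R_{t+1}=\Bm^{-1}\Am\Wm_t+\Em_t-\beta\hat\Wm_t,\qquad\hat\Wm_{t+1}=\Wm_t\M R_{t+1}^{-1}.
\end{align*}
The first equation is a QR factorization with respect to $\Bm$. The solver starts from $\Wm_t(\Wm_t^\top\Am\Wm_t)$, and its residual error is summed over the columns. Let $\Um=[\uv_1,\dots,\uv_k]$, $\Um_\perp=[\uv_{k+1},\dots,\uv_d]$ and $\M V=[\vv_1,\dots,\vv_k]$. Now $\phi_t=\theta(\Wm_t,\Um)$, and $\theta_t$ is the angle between $[\Wm_t^\top,\hat\Wm_t^\top]^\top$ and $\M V$.

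\begin{theorem}\label{thm:2}
Let $|\lambda_{k+1}|\le2\sqrt\beta<|\lambda_k|$ and $\phi_0<\pi/2$. Define $\eta$ and $q$ by~\eqref{eq:etaq} with $\lambda=|\lambda_k|$, and $K$ as in Theorem~\ref{thm:1}.
\begin{enumerate}
\item[(i)] Let $0\le\delta\le1$. If $\nrm{\Um^\top\Bm\Em_t}\le\eta\cos\phi_t$ and $\nrm{\Um_\perp^\top\Bm\Em_t}\le\eta\max\{\sin\phi_t,\delta\}$ for all $t<T$, then $\M R_1,\dots,\M R_T$ are invertible and
\begin{align*}
\tan\phi_T\le\min\Big\{1,\frac73q^T\Big\}\tan\phi_0+\frac\delta6.
\end{align*}
\item[(ii)] If $\nrm{\Em_t}_\Bm\le\eta\min\{\sin\phi_t,\cos\phi_t\}$ for all $t<T$, then $\sin\theta_T\le Kq^T\tan\theta_0$.
\item[(iii)] Let $\beta=\lambda_{k+1}^2/4$, $\Delta_k=1-|\lambda_{k+1}|/|\lambda_k|$ and $\tau_k=\Delta_k|\lambda_k|/(32\sqrt k\,|\lambda_1|)$. Then accuracy $\epsilon$ is reached in $T=\cO\big(\Delta_k^{-1/2}\log\frac{\tan\theta_0}\epsilon\big)$ iterations and total time
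\begin{align*}
\cO\bigg(\frac{\cT(\tau_k\cos^2\theta_0)\log(\tan\theta_0)+\cT(\tau_k)\log\frac1\epsilon}{\sqrt{\Delta_k}}+\big(k\,\nnz(\Am)+k\,\nnz(\Bm)+dk^2\big)T\bigg).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm2}.
\end{proof}

The tolerances in (iii) are less demanding than those derived in \cite[Appendix~C]{MJ19}. The statement of \cite[Theorem~2]{MJ19} omits from its second tolerance a factor $k$ that appears in that derivation, and we do not claim the version without it.

\section{Counterexamples}\label{sec:ex}
We now show that the corrections in Remarks~\ref{rmk:K} and~\ref{rmk:noise} are forced. Both examples have $\Bm=\M I$ and $\beta=\lambda_2^2/4$.

\begin{example}[A constant is needed]\label{ex:1}
Let $\Am=\mathrm{diag}(500,400)$, let $\wv_0$ be parallel to $(10,1)$, and solve exactly. Then $\mu_1=400$, the geometric factor is $3/4$, and $\augv_1$ is parallel to $(5000,400,10,1)$. Since the second coordinate of $\vv_1$ vanishes,
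\begin{align*}
\sin^2\theta_1\ge\frac{400^2}{5000^2+400^2+101}>0.0063,\qquad\text{while}\qquad
\frac9{16}\tan^2\theta_0=\frac9{16}\Big(0.01+\frac{1.01}{400^2}\Big)<0.0057.
\end{align*}
So \eqref{eq:main} fails if $K$ is replaced by $1$, even without noise.
\end{example}

\begin{example}[The error condition must be tightened]\label{ex:2}
As in the tightness results of~\cite{AEM26}, we let the errors close the gap. Take $\Am=\mathrm{diag}(1,\Delta-1)$ with $0<\Delta\le1/320$ and $\wv_0=(1,1)/\sqrt2$, and let the solver return $\mathrm{diag}(1,-1)\wv_t$. Because $p_t(-1)=(-1)^tp_t(1)$, we get $\wv_t=(1,(-1)^t)/\sqrt2$. Thus $\phi_t=\pi/4$ and $\nrm{\ev_t}=\Delta/\sqrt2$ for all $t$. In particular, the divisor $8$ in Theorem~\ref{thm:1}(i) cannot be replaced by $1$.

Here $\sqrt2\cos\theta_t$ is the cosine of the angle between $(\mu_1,1)$ and the nonnegative vector $(p_t(1),p_{t-1}(1))$. As $\frac12\le\mu_1\le1$, we obtain $\frac1{10}\le\cos^2\theta_t\le\frac12$, so $\theta_t$ does not tend to zero either. Moreover $(\mu_1-b)^2=\mu_1\Delta\ge\Delta/2$. The right side of~\eqref{eq:old} is therefore at least $\sqrt{\Delta/320}\ge\Delta$, and \eqref{eq:old} holds at every step.

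Finally, the warm start has residual error $(1-\Delta/2)^2\ge\frac12$, which the solver multiplies by at most $\Delta^2\le\Delta\cos^2\theta_0/32$. One call per iteration at the tolerances of~\cite{MJ19} thus does not guarantee convergence.
\end{example}

\section{Conclusion}
We have shown that the noisy accelerated power method is dominated by a noiseless Chebyshev recursion with a slightly smaller gap. The comparison takes two scalar inductions. Together with an estimate of a Chebyshev ratio and the standard warm start, it gives the convergence factor, iteration complexity and running time announced by Mai and Johansson, and it carries over to the block method.

\appendix

\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}
For $s>b$, let $J(s)=s+\beta/s=2b+(s-b)^2/s$. At $x=J(s)$ the characteristic roots of~\eqref{eq:p} are $s$ and $\beta/s$, so
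\begin{align*}
p_t(J(s))=s^t\,\frac{1-(b/s)^{2t+2}}{1-(b/s)^2}.
\end{align*}
Put $\mu=\frac12(\lambda+\sqrt{\lambda^2-4\beta})\le\lambda$ and $h=\mu-b$. Then $J(\mu)=\lambda$, hence $8\eta=h^2/\mu$, and $q=1-h/(2\mu)$. The bound on $q$ follows from $(h/\mu)^2=8\eta/\mu\ge1-2b/\lambda$.

The ratio is at most $1$ because $p_t$ is nondecreasing. For the other bound, let $r=b+\frac38h$ and $R=b+\frac78h$. From $r\le\mu$ and $R\ge\frac78\mu$ we get $J(r)\ge2b+\eta$ and $J(R)\le2b+7\eta=\lambda-\eta$. Therefore
\begin{align*}
\frac{p_t(2b+\eta)}{p_t(\lambda-\eta)}\le\frac{p_t(J(r))}{p_t(J(R))}
\le\Big(\frac rR\Big)^t\,\frac{1-(b/R)^2}{1-(b/r)^2}
\le\Big(\frac rR\Big)^t\,\frac{R-b}{r-b}\le\frac73\,q^t.
\end{align*}
The third step holds because $(1-(b/s)^2)/(s-b)=(s+b)/s^2$ decreases in $s$, and the last because $r/R=1-h/(2R)\le q$.\qed

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
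Write $p_t^-,D_t^-$ for the values of $p_t,D_t$ at $2b+\eta$, and $p_t^+,D_t^+$ for their values at $|\lambda_1|-\eta$. Undo the normalization by setting $\xv_t=\nu_1\cdots\nu_t\wv_t$ and $\xiv_t=\nrm{\xv_t}\ev_t$. Then $\augv_t$ is parallel to $(\xv_t,\xv_{t-1})$, and
\begin{align}\label{eq:rec}
\xv_{t+1}=\Lm\xv_t-\beta\xv_{t-1}+\xiv_t,\qquad\xv_{-1}=\bm0.
\end{align}
Split $\xv_t=(a_t,\yv_t)$ and $\xiv_t=(\xi_t^\parallel,\xiv_t^\perp)$ into the first coordinate and the rest. Then $\tan\phi_t=\nrm{\yv_t}/|a_t|$, and \eqref{eq:noise} says that $\nrm{\xiv_t}\le\eta\min\{\nrm{\yv_t},|a_t|\}$.

\emph{The leading coordinate.} Let $\sigma_t=|a_t|/p_t^+$. If $|a_{t-1}|\le\sigma_tp_{t-1}^+$, as is the case for $t=0$, then
\begin{align}\label{eq:lead}
|a_{t+1}|\ge(|\lambda_1|-\eta)|a_t|-\beta|a_{t-1}|\ge\sigma_t\big((|\lambda_1|-\eta)p_t^+-\beta p_{t-1}^+\big)=\sigma_tp_{t+1}^+.
\end{align}
Hence $\sigma_{t+1}\ge\sigma_t$, which is the hypothesis for the next step. We conclude that $|a_t|\ge p_t^+|a_0|>0$ for $t\le T$. In particular, no $\nu_t$ vanishes.

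\emph{The trailing coordinates.} For $j\ge2$ we have $|\lambda_j|\le2b$, so $\lambda_j=2b\cos\omega_j$ for some real $\omega_j$. The matrix $\Qm=\mathrm{diag}(e^{\mathrm i\omega_2},\dots,e^{\mathrm i\omega_d})$ is unitary, and $b(\Qm+\Qm^*)=\mathrm{diag}(\lambda_2,\dots,\lambda_d)$. With $\zv_t=\yv_t-b\Qm\yv_{t-1}$, the recursion~\eqref{eq:rec} factors as
\begin{align}\label{eq:factor}
\zv_{t+1}=b\Qm^*\zv_t+\xiv_t^\perp,\qquad\yv_{t+1}=b\Qm\yv_t+\zv_{t+1},\qquad\zv_0=\yv_0.
\end{align}
Taking norms gives
\begin{align*}
\nrm{\zv_{t+1}}\le b\nrm{\zv_t}+\eta\nrm{\yv_t},\qquad\nrm{\yv_{t+1}}\le b\nrm{\yv_t}+\nrm{\zv_{t+1}}.
\end{align*}
This is \eqref{eq:pD} at $x=2b+\eta$, with inequalities in place of equalities. By induction, $\nrm{\zv_t}\le D_t^-\nrm{\yv_0}$ and $\nrm{\yv_t}\le p_t^-\nrm{\yv_0}$. Altogether,
\begin{align}\label{eq:two}
|a_t|\ge p_t^+\cos\phi_0,\qquad\nrm{\yv_t}\le p_t^-\sin\phi_0\qquad(t\le T),
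\end{align}
and dividing proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:1}}\label{app:thm1}
Keep the notation of Appendix~\ref{app:comp}, and take $\eta,q$ from~\eqref{eq:etaq} with $\lambda=|\lambda_1|$. If \eqref{eq:noise} holds at all steps before $t$, the two lemmas and $\phi_0\le\theta_0$ give
\begin{align}\label{eq:phi}
\tan\phi_t\le\min\Big\{1,\frac73q^t\Big\}\tan\theta_0.
\end{align}

(i) The extended angle involves one further coordinate, $m_t=(a_t-\mu_1a_{t-1})/\sqrt{1+\mu_1^2}$, which is the component of $(a_t,a_{t-1})$ orthogonal to $(\mu_1,1)$:
\begin{align*}
\sin^2\theta_t=\frac{m_t^2+\nrm{\yv_t}^2+\nrm{\yv_{t-1}}^2}{\nrm{\xv_t}^2+\nrm{\xv_{t-1}}^2}.
\end{align*}
Since $\lambda_1=\mu_1+\beta/\mu_1$, the recursion~\eqref{eq:rec} gives
\begin{align}\label{eq:m}
m_{t+1}=\frac{\beta}{\mu_1}\,m_t+\frac{\xi_t^\parallel}{\sqrt{1+\mu_1^2}}.
\end{align}
Thus $|m_{t+1}|\le b|m_t|+\eta\nrm{\yv_t}$, the same inequality as for $\nrm{\zv_t}$. We have $|m_0|\le\sin\theta_0$ and $\nrm{\yv_t}\le p_t^-\sin\theta_0$, so \eqref{eq:pD} yields $|m_t|\le D_t^-\sin\theta_0\le p_t^-\sin\theta_0$. By~\eqref{eq:two}, Lemma~\ref{lem:ratio} and $q\ge\frac12$,
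\begin{align*}
\sin^2\theta_T\le\frac{2(p_T^-)^2+(p_{T-1}^-)^2}{(p_T^+)^2+(p_{T-1}^+)^2}\cdot\frac{\sin^2\theta_0}{\cos^2\phi_0}
\le\Big(\frac{14}3\,q^T\,\frac{\sin\theta_0}{\cos\phi_0}\Big)^2.
\end{align*}
Now \eqref{eq:init} gives~\eqref{eq:main}.

(ii) For $2b=|\lambda_2|$, Lemma~\ref{lem:ratio} gives $q\le1-\sqrt\Delta/2\le e^{-\sqrt\Delta/2}$. Insert this in \eqref{eq:main} and~\eqref{eq:phi}.

(iii) Here $\eta=\Delta|\lambda_1|/8$. Let $t_0=\frac2{\sqrt\Delta}\log(2\tan\theta_0)$. At step $t$, call the solver twice, with $\tau=\Delta\cos^2\theta_0/32$ if $t<t_0$ and with $\tau=\Delta/32$ otherwise. By~\eqref{eq:warm},
\begin{align}\label{eq:phases}
\nrm{\ev_t}_\Bm\le\frac\eta2\cos^2\theta_0\sin\phi_t\quad(t<t_0),\qquad
\nrm{\ev_t}_\Bm\le\frac\eta2\sin\phi_t\quad(t\ge t_0).
\end{align}
Assume that \eqref{eq:noise} holds at all steps before $t$. Then \eqref{eq:phi} gives $\cos\theta_0\le\cos\phi_t$, and for $t\ge t_0$ it also gives $\sin\phi_t\le\frac76\cos\phi_t$. In either case \eqref{eq:phases} implies~\eqref{eq:noise} at step $t$, so \eqref{eq:noise} holds throughout.

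Stop at the first $T\ge0$ allowed by (ii). There are $\cO(\Delta^{-1/2}\log\tan\theta_0)$ steps with $t<t_0$ and $\cO(\Delta^{-1/2}\log\frac1\epsilon)$ further steps. Each costs $2\cT(\tau)+\cO(\nnz(\Am)+\nnz(\Bm))$, since $\nnz(\Bm)\ge d$. Summing over the $T$ steps gives the stated time.\qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:thm2}
For $\cv\in\R^k\setminus\{\bm0\}$, put $\xv_t=\Wm_t\M R_t\cdots\M R_1\cv$ and $\xiv_t=\Em_t\M R_t\cdots\M R_1\cv$. These vectors satisfy~\eqref{eq:rec}, and $\nrm{\M R_t\cdots\M R_1\cv}=\nrm{\xv_t}$. Split $\xv_t=(\av_t,\yv_t)$ and $\xiv_t=(\xiv_t^\parallel,\xiv_t^\perp)$ after the $k$th coordinate. By the definition of the angle,
\begin{align*}
\cos\phi_t\nrm{\xv_t}\le\nrm{\av_t},\qquad\tan\phi_t=\sup_{\cv}\frac{\nrm{\yv_t}}{\nrm{\av_t}}.
\end{align*}
The values $p_t^+,D_t^+$ are now taken at $|\lambda_k|-\eta=2b+7\eta$.

(i) We have $\|\xiv_t^\parallel\|\le\eta\nrm{\av_t}$, so \eqref{eq:lead} holds with $\nrm{\av_t}$ and $\lambda_k$ in place of $|a_t|$ and $\lambda_1$. Hence $\sigma_t=\nrm{\av_t}/p_t^+$ is positive and nondecreasing for every $\cv$. Step by step, this shows that $\M R_t$ is invertible and that $\phi_t<\pi/2$.

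Since $\max\{\sin\phi_t,\delta\}\le\sin\phi_t+\delta\cos\phi_t$, we also have $\nrm{\xiv_t^\perp}\le\eta(\tan\phi_t+\delta)\nrm{\av_t}$. Define $\zv_t$ as before from the last $d-k$ coordinates, and put
\begin{align*}
Y_t=\sup_{\cv}\frac{\nrm{\yv_t}}{\sigma_t}=p_t^+\tan\phi_t,\qquad Z_t=\sup_{\cv}\frac{\nrm{\zv_t}}{\sigma_t}.
\end{align*}
Take norms in~\eqref{eq:factor} and divide by $\sigma_{t+1}\ge\sigma_t$ to obtain
\begin{align*}
Z_{t+1}\le bZ_t+\eta Y_t+\eta\delta p_t^+,\qquad Y_{t+1}\le bY_t+Z_{t+1},\qquad Y_0=Z_0=\tan\phi_0.
\end{align*}
By~\eqref{eq:pD}, $D_{t+1}^-=bD_t^-+\eta p_t^-$ and $D_{t+1}^+=bD_t^++7\eta p_t^+$. Induction therefore gives
\begin{align*}
Z_t\le D_t^-\tan\phi_0+\frac\delta6D_t^+,\qquad Y_t\le p_t^-\tan\phi_0+\frac\delta6p_t^+.
\end{align*}
Divide the second bound by $p_t^+$ and apply Lemma~\ref{lem:ratio}.

(ii) Part (i) applies with $\delta=0$. Let $\bm m_t$ have entries $(a_{t,i}-\mu_ia_{t-1,i})/\sqrt{1+\mu_i^2}$ for $i\le k$. The squared distance from $(\xv_t,\xv_{t-1})$ to the range of $\M V$ is $\nrm{\bm m_t}^2+\nrm{\yv_t}^2+\nrm{\yv_{t-1}}^2$. Put $M_t=\sup_{\cv}\nrm{\bm m_t}/\sigma_t$ and $s=\sin\theta_0/\cos\phi_0$, so that $M_0,Y_0\le s$.

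Identity~\eqref{eq:m} holds in each coordinate, with $\mu_i$ in place of $\mu_1$, and $\nrm{\xiv_t}\le\eta\tan\phi_t\nrm{\av_t}$. Hence $M_{t+1}\le bM_t+\eta Y_t$, and as before $M_t,Y_t\le sp_t^-$. At time $T$ the squared distance is thus at most
\begin{align*}
s^2\big(2(p_T^-\sigma_T)^2+(p_{T-1}^-\sigma_{T-1})^2\big)\le\Big(\frac{14}3q^Ts\Big)^2\big(\nrm{\av_T}^2+\nrm{\av_{T-1}}^2\big),
\end{align*}
where terms with index $-1$ are zero. So $\sin\theta_T\le\frac{14}3q^Ts$. The projection of $(\xv_0,\bm0)$ onto the range of $\M V$ has coordinates $\mu_ia_{0,i}/\sqrt{1+\mu_i^2}$. Therefore $0<\cos\theta_0\le\min\{1,|\lambda_1|\}\cos\phi_0$, as in~\eqref{eq:init}, and the claim follows.

(iii) In eigencoordinates, let $\M P=\Um\Um^\top$, which commutes with $\Lm$, and let $\M P_t=\Wm_t\Wm_t^\top$. The error of the warm start is
\begin{align*}
(\M I-\M P_t)\Lm\Wm_t=(\M I-\M P_t)\M P\Lm\Wm_t+(\M I-\M P_t)\Lm(\M I-\M P)\Wm_t.
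\end{align*}
Both $\nrm{(\M I-\M P_t)\M P}^2$ and $\nrm{(\M I-\M P)\Wm_t}^2$ equal $1-\sigma_{\min}(\Um^\top\Wm_t)^2=\sin^2\phi_t$, where $\sigma_{\min}$ is the smallest singular value. The error thus has Frobenius norm at most $2\sqrt k\,|\lambda_1|\sin\phi_t$. Two solver calls with tolerance $\tau_k\cos^2\theta_0$ or $\tau_k$ then give the two bounds in~\eqref{eq:phases} for $\nrm{\Em_t}_\Bm$, and part (i) supplies~\eqref{eq:phi}. The rest of Appendix~\ref{app:thm1} applies with $\Delta_k$ in place of $\Delta$. Outside the solver, an iteration now costs $\cO(k\,\nnz(\Am)+k\,\nnz(\Bm)+dk^2)$.\qed

\end{document}
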